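\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\eps}{\varepsilon}
\newcommand{\rmin}{r_{\min}}
\newcommand{\Dmin}{D_{\min}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\omm}{\texttt{OMM}}

\title{Optimal Online Large-Margin Classification\\ via the Diameter of the Smaller Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

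\begin{document}
\maketitle

\begin{abstract}
Mistake bounds in online classification compare the spread of the data with its margin. Ho-Nguyen, K{\i}l{\i}n\c{c}-Karzan, Nguyen and Shen gave translation-invariant mistake and margin bounds in terms of $r$, the larger of the two class diameters divided by the margin. Their Euclidean mistake bound is $O(r^2\log r)$. We show that the problem is governed by the ratio $\rmin$ for the \emph{smaller} diameter. For every norm they consider, we replace $r$ by $O(\rmin)$ in the leading term and make the logarithm additive; the other class may even be unbounded. For the Euclidean norm, the optimal number of mistakes of a deterministic learner is $(1+o(1))(\frac12\rmin^2+\log_2\log_2 r)$, and our margin bounds are optimal up to constant factors. These results use nonlinear classifiers, and this is necessary: the optimum for linear classifiers is $(1+o(1))(r+\rmin)^2/8$. Our algorithms are translation invariant, need no knowledge of the problem parameters, and take $O(d)$ time per round in Euclidean $\bbR^d$.
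\end{abstract}

\section{Introduction}\label{sec:intro}

In online classification, a learner labels a stream of feature vectors one at a time and sees each true label only after predicting it. When a hyperplane separates the two classes with a positive margin, the number of mistakes can be bounded independently of the length of the stream. A basic question is which geometric features of the data determine this number.

For the perceptron \cite{Rosenblatt}, the bound of Novikoff \cite{Novikoff} is the squared ratio of the largest feature norm to the margin. The algorithms ALMA \cite{Gentile}, ROMMA \cite{LiLong} and PUMMA \cite{PUMMA} have bounds of a similar form and also approximate the maximum margin. All of these bounds depend on the position of the origin.

A second line of work views margin maximization as the search for the nearest points of two convex hulls \cite{Gilbert,BB,Keerthi}. Ho-Nguyen, K{\i}l{\i}n\c{c}-Karzan, Nguyen and Shen \cite{HKNS} build their online maximum margin algorithm (\omm) on this view. Their main theorem applies to any strictly convex and smooth norm. It bounds the number of rounds in which the classifier attains at most a fraction $1-\eps$ of the predicted margin, in terms of the ratio $r$ of the larger class diameter to the margin. In the Euclidean case the bound is $O(\eps^{-2}r^2\log r)$. For that norm, Har-Peled \cite{HP}, following Har-Peled, Roth and Zimak \cite{HRZ}, had analyzed the same update in a query model, and his argument gives $O(\eps^{-2}r^2)$ for $r\ge1$. In active learning, Bressan et al.\ \cite{Bressan} measure the margin of each class against its own diameter, with a condition imposed on all classes.

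Each of these guarantees deteriorates as soon as \emph{one} class is widely spread. This is what happens when a tight target class must be distinguished from a diverse background.

In this paper, we show that the spread of the larger class matters very little. Let $\rmin$ be the ratio of the smaller class diameter to the margin. We keep the certificate update of \omm, but predict with a neighborhood of a half-cylinder attached to the class that currently looks smaller. For every norm allowed in \cite{HKNS}, this replaces $r$ by $O(\rmin)$ in their main theorem and turns its logarithmic factor into an additive term (Theorem~\ref{thm:main}). The Euclidean bound becomes $O(\eps^{-2}\rmin^2+\eps^{-1}\log r)$, and both terms are necessary. If only mistakes are counted, the dependence on $r$ drops to a double logarithm, and we find the Euclidean optimum together with its leading constants:
\[
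(1+o(1))\left(\tfrac12\rmin^2+\log_2\log_2 r\right).
\]
The classifiers in \cite{HKNS} are linear, and we prove that linear classifiers cannot attain these bounds. We therefore also improve the theorem within the linear model. We remove its logarithmic factor for \omm{} itself in every norm (Theorem~\ref{thm:omm}), and we give a Euclidean linear learner with the asymptotically optimal mistake bound $(1+o(1))(r+\rmin)^2/8$. Our optimality claims concern deterministic learners and the Euclidean norm in high dimension.

Section~\ref{sec:problem} fixes the model, and Section~\ref{sec:alg} presents the main algorithm. Section~\ref{sec:guarantees} proves the guarantees for general norms. Section~\ref{sec:l2} treats the Euclidean norm, proves the matching lower bounds, and compares the results with earlier ones.

\section{Problem description}\label{sec:problem}

We follow the notation of \cite{HKNS} where possible. Fix a norm $\|\cdot\|$ on $\bbR^d$ with dual $\|\cdot\|_*$. Logarithms without a base are natural.

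\begin{assumption}\label{ass:norm}
The norm is strictly convex, and it has a gradient $\ell(x):=\nabla\|x\|$ at every $x\ne0$.
\end{assumption}

Recall that $\|\ell(x)\|_*=1$ and $\ell(x)^\top x=\|x\|$. In round $t$, a deterministic learner chooses a classifier $c_t:\bbR^d\to\{\pm1\}$, receives $x_t$, predicts $c_t(x_t)$, and observes $y_t\in\{\pm1\}$. The learner is \emph{linear} if each $c_t$ has the form $x\mapsto\sign(w^\top x+b)$, with $\sign(0)=1$. The \emph{margin} in round $t$ is
\[
\mu_t:=\inf\{\|x-x_t\|:\ c_t(x)\ne y_t\}.
\]
For linear classifiers this is the margin used in \cite{HKNS}. Let $X_+$ and $X_-$ be the sets of positive and negative points in the stream, and let $D_+,D_-\in[0,\infty]$ be their diameters.

\begin{assumption}\label{ass:data}
Both classes are nonempty, the maximum margin $\gamma_*:=\frac12\dist(\conv X_+,\conv X_-)$ is positive, and $\Dmin:=\min\{D_+,D_-\}$ is finite.
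\end{assumption}

We write
\[
D:=\max\{D_+,D_-\},\qquad r_\pm:=D_\pm/\gamma_*,\qquad r:=D/\gamma_*,\qquad \rmin:=\Dmin/\gamma_*.
\]
Unlike \cite{HKNS}, we allow $D=\infty$.

Our algorithms share the initialization of \cite{HKNS}. They predict $+1$, and then predict $y_1$ until the other label appears. This costs at most two mistakes and yields points $p_+\in X_+$ and $p_-\in X_-$. The next round is numbered $t=3$, and $\gamma_3:=\|p_+-p_-\|/2$. The triangle inequality gives $2\gamma_3\le D_++D_-+2\gamma_*$, so
\begin{equation}\label{eq:gamma3}
1\le\gamma_3/\gamma_*\le1+r.
\end{equation}

Let $M$ be the total number of mistakes. Throughout, $\phi\in[0,1)$ and $\eps:=1-\phi$. As in \cite{HKNS}, we count two kinds of margin violation:
\[
m(\phi):=\#\{t\ge3:\mu_t\le\phi\gamma_t\},\qquad
\bar m(\phi):=\#\{t\ge3:\mu_t\le\phi\gamma_*\}.
\]
Here the \emph{predicted margin} $\gamma_t$ is an upper bound, kept by the algorithm, on the maximum margin of the points seen before round $t$. In lower bounds we let $\gamma_t$ equal that maximum margin, which makes $m(\phi)$ as small as possible. Note that $\bar m(\phi)\le m(\phi)$, and that $M\le2+\bar m(0)$ under the above initialization.

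\section{The capped online maximum margin algorithm}\label{sec:alg}

We first recall \omm. It keeps \emph{dual certificates} $v_{t,+}$ and $v_{t,-}$, starting from $v_{3,\pm}=p_\pm$, and sets
\begin{equation}\label{eq:cert}
\gamma_t:=\frac{\|v_{t,+}-v_{t,-}\|}{2},\qquad u_t:=\frac{v_{t,+}-v_{t,-}}{2\gamma_t},\qquad w_t:=\ell(u_t).
\end{equation}
It predicts with $(w_t,b_t)$, where $b_t:=-\frac12w_t^\top(v_{t,+}+v_{t,-})$. Given $\rho\in[0,1]$, it updates when $a_t:=y_t(w_t^\top x_t+b_t)\le\rho\gamma_t$. The \emph{efficient update} moves $v_{t,y_t}$ to the point of the segment $[v_{t,y_t},x_t]$ nearest to $v_{t,-y_t}$. The \emph{na\"ive update} stores $x_t$ and takes a nearest pair in the convex hulls of the stored positive and negative points, which include $p_\pm$.

The update test in \cite{HKNS} is strict. Our proofs apply to either test when $\phi<\rho$. When $\phi=\rho$, a tie must trigger an update, since otherwise one repeated point could be counted forever.

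The classifier of \omm{} labels a point positive when it is within distance $\gamma_t$ of the halfspace $\{x:w_t^\top(x-v_{t,+})\ge0\}$. A remote negative point can fall in this region and yet change the certificates very little. Algorithm~\ref{alg:cap} prevents this by cutting the halfspace down to a half-cylinder.

\begin{algorithm}[htb]
\caption{Capped Online Maximum Margin}\label{alg:cap}
\KwIn{Norm $\|\cdot\|$, aggressiveness parameter $\rho\in[0,1]$.}
Run the initialization, and set $v_{3,\pm}:=p_\pm$ and $R_+:=R_-:=0$\;
\For{$t=3,4,\dots$}{
Compute $\gamma_t,u_t,w_t$ by \eqref{eq:cert}, and choose $\sigma\in\{\pm1\}$ with $R_\sigma=\min\{R_+,R_-\}$\;
Let $C_t:=\{v_{t,\sigma}+h+s\sigma u_t:\ w_t^\top h=0,\ \|h\|\le4R_\sigma,\ s\ge0\}$\;
Predict $\sigma$ if $\dist(x_t,C_t)\le\gamma_t$, and $-\sigma$ otherwise\;
Receive $y_t$ and set $a_t:=y_t\sigma\,(\gamma_t-\dist(x_t,C_t))$\;
\eIf{$a_t\le\rho\gamma_t$}{
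Set $R_{y_t}\leftarrow\max\{R_{y_t},\|x_t-v_{t,y_t}\|\}$, and obtain $v_{t+1,\pm}$ by the efficient update\;
}{Set $v_{t+1,\pm}:=v_{t,\pm}$\;}
}
\end{algorithm}

\begin{lemma}\label{lem:basic}
In Algorithm~\ref{alg:cap} and in both versions of \omm, we have $a_t\le\mu_t$ and $\gamma_*\le\gamma_{t+1}\le\gamma_t$. If round $t$ is an update, then
\begin{equation}\label{eq:opt}
w_{t+1}^\top u_t\ge\gamma_{t+1}/\gamma_t,\qquad y_tw_{t+1}^\top(x_t-v_{t,-y_t})\ge2\gamma_{t+1}.
\end{equation}
In Algorithm~\ref{alg:cap}, moreover, $\min\{R_+,R_-\}\le\Dmin$ at all times.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
As a function of $x_t$, the score $a_t$ is $1$-Lipschitz, and it is nonpositive wherever $c_t\ne y_t$. Hence $a_t\le\mu_t$. Each $v_{t,y}$ is a convex combination of earlier points with label $y$, so $\gamma_t\ge\gamma_*$ and $R_y\le D_y$. In an update, $v_{t+1,+}-v_{t+1,-}$ minimizes the norm over a convex set that contains $2\gamma_tu_t$ and $y_t(x_t-v_{t,-y_t})$. Thus $\gamma_{t+1}\le\gamma_t$. First-order optimality gives $w_{t+1}^\top v\ge2\gamma_{t+1}$ for every $v$ in that set, which proves \eqref{eq:opt}.
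\end{proof}

\begin{remark}[Invariance and complexity]
Algorithm~\ref{alg:cap} stores two vectors and two scalars, and it is not told which class is smaller. Its predictions do not change when the stream is translated or rescaled. A round takes one convex distance computation and at most one line search. Both have closed forms for the $\ell_2$-norm.
\end{remark}

\section{Performance guarantees}\label{sec:guarantees}

The guarantees of \cite{HKNS} use the following function, defined for $\bar r\ge\eps$:
\[
\kappa(\bar r,\phi):=\max_{u,z}\Big\{\min_{\beta\in[0,1]}\|u-\beta z\|:\ \|u\|=1,\ \|z\|\le\bar r/2,\ \ell(u)^\top z\ge\eps/2\Big\}.
\]
It is nondecreasing in $\bar r$, and $\kappa<1$ by \cite[Lemma 4.3]{HKNS}. The main theorem of that paper \cite[Theorem 4.1]{HKNS} states that for $\phi\le\rho$, \omm{} has $m(\phi)=0$ if $r<\eps$, and otherwise
\begin{equation}\label{eq:old}
m(\phi)\le\frac{\log(\gamma_3/\gamma_*)}{-\log\kappa(r,\phi)}.
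\end{equation}
Put $K(\bar r,\phi):=\kappa(\bar r,\phi)/(1-\kappa(\bar r,\phi))$. The choice $z=\eps u/2$ shows that $\kappa\ge1-\eps/2$, so $K\ge1/\eps$. Also $K\le1/(-\log\kappa)\le K+1$. Within a factor of two, the bound \eqref{eq:old} is therefore the product $K(r,\phi)\log(\gamma_3/\gamma_*)$.

\subsection{Margin violations}

The analysis has three steps. Lemma~\ref{lem:expand} disposes of the rounds in which the cylinder was too narrow. Lemma~\ref{lem:turn} shows that every other violation either reduces $\gamma_t$ substantially or turns $w_t$ by an amount controlled by $\Dmin$. Lemma~\ref{lem:scale} converts such a turn into progress.

Call a round of Algorithm~\ref{alg:cap} \emph{expanding} if $y_t=\sigma$ and $\|x_t-v_{t,\sigma}\|>2R_\sigma$, with $\sigma$ and $R_\sigma$ as at the time of prediction.

\begin{lemma}\label{lem:expand}
For $\phi\le\rho$, at most $H:=4+2\log_2(1+\rmin/\eps)$ of the rounds counted by $m(\phi)$ are expanding.
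\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
Suppose that $k\ge2$ such rounds have label $y$. Each is an update, and in each we have $\|x_t-v_{t,y}\|\ge\dist(x_t,C_t)\ge\eps\gamma_*$. So the first makes $R_y\ge\eps\gamma_*$, and every later one at least doubles $R_y$. Just before the last one, $R_y=\min\{R_+,R_-\}\le\Dmin$. Hence $2^{k-2}\eps\gamma_*\le\Dmin$. Summing over the two labels gives the claim.
\end{proof}

\begin{lemma}\label{lem:turn}
Let $t$ be a non-expanding update of Algorithm~\ref{alg:cap}, and suppose that $a_t\le\alpha$ for some $\alpha\in[0,\gamma_t)$. Then there is a vector $h$ with
\[
w_t^\top h=0,\qquad\|h\|\le4\Dmin,\qquad w_{t+1}^\top h\ge2\gamma_{t+1}-\gamma_t-\alpha.
\]
The same holds for any update of \omm{} with $a_t\le\alpha$, with $2D$ in place of $4\Dmin$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:turn}]
By symmetry between the labels, assume $\sigma=+1$. Put $f:=w_{t+1}$, so that $0\le f^\top u_t\le1$ by \eqref{eq:opt}.

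Suppose first that $y_t=-1$. Then $\dist(x_t,C_t)\le\gamma_t+\alpha$. So $x_t=v_{t,+}-h+su_t+e$ with $w_t^\top h=0$, $\|h\|\le4R_+\le4\Dmin$, $s\ge0$ and $\|e\|\le\gamma_t+\alpha$. By \eqref{eq:opt},
\[
2\gamma_{t+1}\le f^\top(v_{t,+}-x_t)=f^\top h-sf^\top u_t-f^\top e\le f^\top h+\gamma_t+\alpha.
\]

Now suppose that $y_t=+1$. Let $s:=w_t^\top(v_{t,+}-x_t)$ and $h:=x_t-v_{t,+}+su_t$. Then $w_t^\top h=0$ and $\|h\|\le2\|x_t-v_{t,+}\|\le4R_+$, because the round is not expanding. Consequently $\dist(x_t,C_t)\le\max\{s,0\}$. Since $a_t\le\alpha$, this distance is at least $\gamma_t-\alpha>0$, so $s\ge\gamma_t-\alpha$. By \eqref{eq:opt},
\[
2\gamma_{t+1}\le f^\top(x_t-v_{t,-})=f^\top h+(2\gamma_t-s)f^\top u_t\le f^\top h+\gamma_t+\alpha.
\]

For \omm{} we may assume $y_t=+1$ and use the same $s$ and $h$. Here $s=\gamma_t-a_t\ge\gamma_t-\alpha$ and $\|h\|\le2D$, and the last display applies.
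\end{proof}

\begin{lemma}\label{lem:scale}
Let $\|u\|=1$, $\|f\|_*\le1$, $\ell(u)^\top h=0$ and $f^\top h\ge1$. If $\lambda\ge1$ and $\eps(1+\lambda\|h\|)\le\bar r$, then
\[
1-f^\top u\ge\lambda\,(1-\kappa(\bar r,\phi)).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
With $z:=\frac\eps2(u-\lambda h)$, the pair $(u,z)$ is feasible in the definition of $\kappa(\bar r,\phi)$. Let $g:=\lambda^{-1}f+(1-\lambda^{-1})\ell(u)$. Then $\|g\|_*\le1$ and $g^\top(u-\lambda h)=g^\top u-f^\top h\le0$. For every $\beta\ge0$ we thus have $\|u-\beta z\|\ge g^\top u=1-(1-f^\top u)/\lambda$. So $\kappa(\bar r,\phi)$ is at least this value.
\end{proof}

We can now prove the main margin guarantee.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:norm} and~\ref{ass:data}, Algorithm~\ref{alg:cap} satisfies, simultaneously for all $\phi\in[0,1)$ with $\phi\le\rho$,
\[
m(\phi)\le K(8\rmin+\eps,\phi)+\frac4\eps\log\frac{\gamma_3}{\gamma_*}+4+2\log_2\Big(1+\frac{\rmin}{\eps}\Big).
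\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:expand} accounts for the expanding rounds. Consider any other round counted by $m(\phi)$. It is an update, since $a_t\le\mu_t\le\phi\gamma_t$. Let $q:=\gamma_{t+1}/\gamma_t$. As $\gamma_t$ is nonincreasing and at least $\gamma_*$, at most $\frac4\eps\log(\gamma_3/\gamma_*)$ rounds have $q<1-\eps/4$.

If $q\ge1-\eps/4$, then Lemma~\ref{lem:turn} with $\alpha=\phi\gamma_t$ gives
\begin{equation}\label{eq:turn}
w_{t+1}^\top h\ge(2q-2+\eps)\gamma_t\ge\eps\gamma_t/2.
\end{equation}
Let $\tilde h:=2h/(\eps\gamma_t)$ and $\lambda:=\gamma_t/\gamma_*\ge1$. Then $\eps(1+\lambda\|\tilde h\|)\le\eps+8\rmin$. Evaluate $\kappa$ and $K$ at $(8\rmin+\eps,\phi)$. By \eqref{eq:opt} and Lemma~\ref{lem:scale}, applied to $u_t$, $w_{t+1}$ and $\tilde h$,
\[
1-q\ge1-w_{t+1}^\top u_t\ge\lambda(1-\kappa).
\]
In particular $q\le\kappa$, and therefore
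\begin{equation}\label{eq:progress}
\frac1{\gamma_{t+1}}-\frac1{\gamma_t}=\frac{1-q}{q\gamma_t}\ge\frac{\lambda}{K\gamma_t}.
\end{equation}
The right side equals $1/(K\gamma_*)$. Since $1/\gamma_t$ is nondecreasing and at most $1/\gamma_*$, there are at most $K$ such rounds.
\end{proof}

The same lemmas improve \eqref{eq:old} for the original algorithm.

\begin{theorem}\label{thm:omm}
Let $\phi\le\rho$ and $\eps\le r<\infty$. Both versions of \omm{} satisfy
\[
m(\phi)\le5K(r,\phi)+\frac4\eps\log\frac{\gamma_3}{\gamma_*}.
\]
If $d\ge2$, then $m(\phi)\le9K(r,\phi)+8$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:omm}]
Evaluate $\kappa$ and $K$ at $(r,\phi)$. As before, it suffices to count the violations with $q:=\gamma_{t+1}/\gamma_t\ge1-\eps/4$. The vector $z:=y_t(v_{t,y_t}-x_t)/(2\gamma_t)$ satisfies
\[
\eps/2\le w_t^\top z\le\|z\|\le D/(2\gamma_t)\le r/2.
\]
Hence $\eps\le D/\gamma_t$ and $q\le\min_{\beta\in[0,1]}\|u_t-\beta z\|\le\kappa$.

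Let $\lambda:=\gamma_t/(5\gamma_*)$. We claim that $1-q\ge\lambda(1-\kappa)$. For $\lambda<1$ this follows from $q\le\kappa$. For $\lambda\ge1$ we have $\eps\le r/5$. Lemma~\ref{lem:turn} again gives \eqref{eq:turn}, now with $\|\tilde h\|\le4D/(\eps\gamma_t)$. So $\eps(1+\lambda\|\tilde h\|)\le r/5+4r/5$, and Lemma~\ref{lem:scale} proves the claim. Thus \eqref{eq:progress} holds with right side $1/(5K\gamma_*)$, which gives the first bound.

Since $\log(\gamma_3/\gamma_*)\le r$ by \eqref{eq:gamma3}, the second bound follows once we show $r/\eps\le K+2$. We may assume $r/\eps\ge2$. As $d\ge2$, there are unit vectors $u,h$ with $\ell(u)^\top h=0$. After negating $h$ if necessary, $\ell(h)^\top u\ge0$. Lemma~\ref{lem:scale} with $f=\ell(h)$ and $\lambda=r/\eps-1$ gives $r/\eps-1\le1/(1-\kappa)=K+1$.
\end{proof}

\subsection{Mistakes}

The term $\log(\gamma_3/\gamma_*)$ in Theorem~\ref{thm:main} pays for finding the scale of the data. When only mistakes count, the scale can be found by binary search on its logarithm.

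We use the unbounded search of Bentley and Yao \cite{BY}, which identifies an integer $n\ge1$ by questions of the form ``is $n\ge k$?''. Let $j=\lfloor\log_2n\rfloor$. The search asks $k=2^{2^0},2^{2^1},\dots$ until the first ``no'', then finds $j$ by bisection, and finally bisects $[2^j,2^{j+1})$. It uses one question if $j=0$, and $2\lfloor\log_2j\rfloor+2+j$ questions otherwise. No answer is implied by the earlier ones. Algorithm~\ref{alg:loc} uses this search to confine an inner learner $\mathcal A$ to a small ball.

\begin{algorithm}[htb]
\caption{Localization}\label{alg:loc}
\KwIn{Norm $\|\cdot\|$, inner learner $\mathcal A$.}
Run the initialization. Predict the label of the nearer of $p_+,p_-$ until a mistake occurs. Let $y$ be the true label in that round, and set $p:=p_{-y}$\;
Run the unbounded search, with $L_k:=2^{2-k}\gamma_3$. To answer ``is $n\ge k$?'', predict $-y$ exactly on the ball $\|x-p\|\le L_k$ until a mistake occurs. Answer ``yes'' if the true label in that round is $y$, and ``no'' otherwise\;
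When the search returns $n$, let $p'$ be the nearest point to $p$ with label $y$ seen so far. Start $\mathcal A$ from the pair $p,p'$, and set $R_+:=R_-:=\|p-p'\|$\;
\For{each remaining round}{
Choose $\sigma$ with $R_\sigma=\min\{R_+,R_-\}$\;
\eIf{$\|x_t-p\|\le2R_\sigma$}{Pass the round to $\mathcal A$\;}{Predict $-\sigma$, and double $R_\sigma$ if this is a mistake\;}
}
\end{algorithm}

Let $J:=\log_2\log_2(2\gamma_3/\gamma_*)$. By \eqref{eq:gamma3}, $0\le J\le\log_2\log_2(2+2r)$.

\begin{lemma}\label{lem:loc}
Outside the rounds passed to $\mathcal A$, Algorithm~\ref{alg:loc} makes at most
\[
M_0:=J+2\log_2(1+J)+2\log_2(1+3\rmin)+5
\]
mistakes. In each round passed to $\mathcal A$, all points given to $\mathcal A$ so far lie in a ball of diameter $\Delta:=4\min\{R_+,R_-\}$. The number $\Delta$ is nondecreasing and at most $12\Dmin$. If $r<2$, then $M\le2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
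The first step costs at most three mistakes. If it ends at the point $x$, then $\|x-p_y\|\ge\|x-p_{-y}\|$. The right side is at least $2\gamma_*$, and the sum of the two sides is at least $2\gamma_3$. So $D_y\ge\max\{2\gamma_*,\gamma_3\}$, which is impossible if $r<2$.

At any time during the search, let $n$ be the largest $k$ answered ``yes'', or $n=1$ if there is none. All answers so far are correct for this $n$. We have seen a point with label $y$ within distance $L_n$ of $p$; for $n=1$ it is $p_y$. Thus $L_n\ge2\gamma_*$, that is, $\log_2n\le J$. The search therefore costs at most $J+2\log_2(1+J)+2$ mistakes, whether or not it finishes.

If it returns $n$, then the question $k=n+1$ was answered ``no''. This gives $D_{-y}>L_n/2$. Also $D_y\ge\gamma_3\ge L_n/2$. Hence
\[
2\gamma_*\le\|p-p'\|\le L_n\le2\Dmin.
\]
For either label $\sigma$, all points of $X_\sigma$ are within $D_\sigma+\|p-p'\|$ of $p$. The doubling rule therefore preserves $R_\sigma\le D_\sigma+\|p-p'\|$, and so $\min\{R_+,R_-\}\le3\Dmin$. Each radius starts at $2\gamma_*$ or more and is doubled only while it is at most $3\Dmin$. It is thus doubled at most $\log_2(3\rmin)$ times. The balls used in the loop are nested and contain $p$ and $p'$, which completes the proof.
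\end{proof}

\begin{theorem}\label{thm:mistakes}
Let $d\ge2$. Under Assumptions~\ref{ass:norm} and~\ref{ass:data}, Algorithm~\ref{alg:loc} with \omm{} as the inner learner satisfies
\[
M\le9K(12\rmin+1,0)+8+M_0.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:mistakes}]
The stream given to \omm{} has diameter at most $12\Dmin$ and margin at least $\gamma_*$. If its ratio of class diameter to margin is below $1$, then \omm{} makes no mistake on it. Otherwise Theorem~\ref{thm:omm} applies with $\phi=0$. Lemma~\ref{lem:loc} covers the remaining rounds.
\end{proof}

\section{Computational considerations and theoretical complexity comparisons}\label{sec:l2}

From now on the norm is Euclidean. We make the preceding bounds explicit, sharpen the leading constants for mistakes, and then show that the results are optimal.

\subsection{Implementation details and guarantees for the \texorpdfstring{$\ell_2$}{l2}-norm}

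Here $w_t=u_t$. If $x-v_{t,\sigma}=h+s\sigma u_t$ with $h\perp u_t$, then
\[
\dist(x,C_t)^2=\max\{0,-s\}^2+\max\{0,\|h\|-4R_\sigma\}^2.
\]
The update is a projection onto a segment. A round of Algorithm~\ref{alg:cap} thus takes $O(d)$ operations.

\begin{theorem}\label{thm:l2}
For all $\phi\le\rho$, with $H$ as in Lemma~\ref{lem:expand}, Algorithm~\ref{alg:cap} satisfies
\[
m(\phi)\le\frac{64\rmin^2}{\eps^2}+\frac4\eps\log\frac{\gamma_3}{\gamma_*}+H,\qquad
\bar m(\phi)\le\frac{128\rmin^2}{\eps}+4\log\frac{\gamma_3}{\eps\gamma_*}+H.
\]
Both bounds hold for \omm{} with $r/2$ in place of $\rmin$ and $0$ in place of $H$.
\end{theorem}

The recursion that gives $1/\eps$ in the second bound is the usual one for Gilbert's method; see \cite{GJ}. What is new here is the dependence on $\rmin$.

\begin{proof}[Proof of Theorem~\ref{thm:l2}]
Consider a non-expanding violation, and let $q:=\gamma_{t+1}/\gamma_t$. By \eqref{eq:opt}, the component of $w_{t+1}$ orthogonal to $u_t$ has norm at most $\sqrt{1-q^2}$. Lemma~\ref{lem:turn} therefore gives
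\begin{equation}\label{eq:l2}
2\gamma_{t+1}-\gamma_t-\alpha\le4\Dmin\sqrt{1-q^2}.
\end{equation}
If $\Dmin=0$, then \eqref{eq:l2} excludes the two cases below in which we divide by $\Dmin$.

For $m(\phi)$, take $\alpha=\phi\gamma_t$. If $q\ge1-\eps/4$, the left side of \eqref{eq:l2} is at least $\eps\gamma_t/2$. Then $\gamma_{t+1}^{-2}-\gamma_t^{-2}\ge(1-q^2)/\gamma_t^2\ge\eps^2/(64\Dmin^2)$, which can happen at most $64\rmin^2/\eps^2$ times. The other rounds are counted as in Theorem~\ref{thm:main}.

For $\bar m(\phi)$, take $\alpha=\phi\gamma_*$. The gap $g_t:=\gamma_t-\phi\gamma_*$ is nonincreasing and lies in $[\eps\gamma_*,\gamma_3]$. So at most $4\log(\gamma_3/(\eps\gamma_*))$ rounds have $g_{t+1}<\frac34g_t$. In the others, the left side of \eqref{eq:l2} is $2g_{t+1}-g_t\ge g_t/2$. Hence $g_t-g_{t+1}=\gamma_t(1-q)\ge\gamma_*g_t^2/(128\Dmin^2)$, and $1/g_t$ grows by at least $\gamma_*/(128\Dmin^2)$. This can happen at most $128\rmin^2/\eps$ times.

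For \omm, replace $4\Dmin$ by $2D$ in \eqref{eq:l2}.
\end{proof}

To obtain sharp constants, we attach one more number to each certificate. Regard $v_y$ as the mean of a finitely supported random point $\xi$ of $X_y$, and store its variance. With $\xi'$ an independent copy of $\xi$, the identity behind Jung's theorem gives
\begin{equation}\label{eq:jung}
s_y:=\bbE\|\xi-v_y\|^2=\tfrac12\bbE\|\xi-\xi'\|^2\le D_y^2/2.
\end{equation}
Initially $s_\pm=0$. \emph{Mixing} a point $x$ into class $y$ with weight $\beta\in[0,1]$ means
\[
(v_y,s_y)\leftarrow\big((1-\beta)v_y+\beta x,\ (1-\beta)(s_y+\beta\|x-v_y\|^2)\big).
\]
This is the mean and variance of the mixture, so \eqref{eq:jung} and $\tau:=\|v_+-v_-\|\ge2\gamma_*$ are preserved. The next two learners mix only on mistakes, are translation invariant, and use $O(d)$ time per round.

\paragraph{A linear learner.}
Let $A_y:=1+\sqrt{s_y}/\tau$, $N:=A_++A_-$ and $\theta_y:=A_y/N$. Predict $+1$ exactly when $(v_+-v_-)^\top(v_+-x)\le\theta_+\tau^2$. After a mistake on $(x,y)$, mix $x$ into class $y$ with weight
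\[
\beta:=\theta_y/\max\{A_y^2,\ \|x-v_y\|^2/\tau^2\}.
\]
A threshold that divides the segment between two means according to standard deviations also appears, offline, in the minimax probability machine \cite{MPM}.

\begin{theorem}\label{thm:linear}
This linear learner satisfies
\[
M\le\Big(\frac{r_++r_-}{\sqrt8}+4+3\log\frac{\gamma_3}{\gamma_*}\Big)^2=\frac{(r_++r_-)^2}{8}+O\big((1+r)\log(2+r)\big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $P:=N+2+3\log(2\gamma_3/\tau)$. It starts at $4$, and by \eqref{eq:jung} its square never exceeds the stated bound. It suffices to show that each mistake after the initialization increases $P^2$ by at least $1$.

Consider a mistake on $(x,y)$, and choose units in which $\tau=1$. Primes denote values after the update. Write $A:=A_y$, $\theta:=\theta_y$, $\nu:=\sqrt{s_y}$, $\omega:=\sqrt{s_{-y}}$, $Z:=\|x-v_y\|^2$ and $W:=\max\{A^2,Z\}$. Then $\beta=\theta/W\le1/(AN)$. The mistake implies $y(v_+-v_-)^\top(v_y-x)\ge\theta$, so
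\[
\tau'^2\le1-2\beta\theta+\beta^2Z=1-2\eta,\qquad\text{where }\eta:=\beta\theta\Big(1-\frac Z{2W}\Big)>0.
\]
Thus $-\log\tau'\ge\eta$ and $1/\tau'\ge1+\eta$. In particular $\tau$ never increases, so $P\ge N+2$ throughout.

Since $\beta Z\le1$, we have $\nu+\beta Z/(2A)\le\sqrt{\nu^2+\beta Z}\le A$. Also $1-\sqrt{1-\beta}\le\beta/(2-\beta)\le\beta(1+\beta)/2$. As $\nu'=\sqrt{1-\beta}\sqrt{\nu^2+\beta Z}$, these give
\[
\nu'-\nu\ge\frac{\beta Z}{2A}-\frac{\beta(1+\beta)A}{2}\ge-1.
\]
Using $N=\nu+\omega+2$ and $\theta N=A$, we obtain
\begin{align*}
P'-P&\ge(\nu'+\omega)(1+\eta)-(\nu+\omega)+3\eta\ \ge\ \nu'-\nu+\eta N\\
&\ge\frac{\beta A}2\Big(1+\frac Z{A^2}-\frac ZW-\beta\Big)=\frac{\beta A}2\Big(\frac W{A^2}-\beta\Big)\ge\frac1{2N}-\frac1{2N^2}.
\end{align*}
The equality holds in both cases $W=A^2$ and $W=Z$. Since $N\ge2$, the last expression is at least $1/(2(N+2))\ge1/(2P)$. Hence $P'^2\ge P^2+1$.
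\end{proof}

\paragraph{An inner learner for Algorithm~\ref{alg:loc}.}
We now want the smaller of the two variances to control the bound. We construct a potential that barely increases, on average, under a random label, and predict greedily with respect to it. This design follows the Burkholder method of Foster, Rakhlin and Sridharan \cite{FRS}.

The state consists of $v_\pm$, $s_\pm$, the number $n$ of mistakes of the inner learner, and a number $V$, initially $0$. Define
\[
F:=n(n+1)\tau^2-2(n+1)(s_++s_-),\qquad G:=(n+1)(s_+-s_-),\qquad U:=F+2\sqrt{G^2+V}.
\]
Given $x$, form a candidate state for each label $y$ as follows. Mix $x$ into class $y$ with weight $2/(n+2)$, set $V\leftarrow(n+1)\Delta^4$ with the current $\Delta$ of Lemma~\ref{lem:loc}, and then increase $n$ by one. Predict the label whose candidate has the larger $U$. After a mistake, move to the candidate of the true label. Otherwise keep the old state.

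\begin{theorem}\label{thm:sharp}
With this inner learner, Algorithm~\ref{alg:loc} satisfies
\[
M\le\tfrac12\rmin^2+J+O\big(1+\rmin+\log(1+J)\big),
\]
where $J=\log_2\log_2(2\gamma_3/\gamma_*)$ and the implied constant is absolute.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\Lambda:=12\Dmin\ge\Delta$. A subscript $n$ denotes the value after $n$ inner mistakes. Consider the point $x$ that causes mistake $n+1$, and put $Z_y:=\|x-v_y\|^2$. Primes denote candidate values, and $\bbE$ now denotes the average over the two candidates. The prediction rule ensures $U_{n+1}\le\bbE U'$.

With $\beta=2/(n+2)$, the two candidates for $v_+-v_-$ are $v_+-v_-+y\beta(x-v_y)$ for $y=\pm1$. Therefore
\begin{align*}
\bbE\tau'^2&=(1-\beta)\tau^2+\tfrac12\beta^2(Z_++Z_-),\\
\bbE(s_+'+s_-')&=(1-\tfrac12\beta)(s_++s_-)+\tfrac12\beta(1-\beta)(Z_++Z_-).
\end{align*}
Substituting the value of $\beta$, we find
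\[
\bbE F'=F+\frac{2(Z_++Z_-)}{n+2},\qquad G'-G=y\Big(\frac{2n}{n+2}Z_y-s_+-s_-\Big)\ \text{ for candidate }y.
\]
All points given to the inner learner lie in a ball of diameter $\Delta$, so $Z_\pm\le\Delta^2$, $s_\pm\le\Delta^2/2$ and $\tau\le\Delta$. It follows that $|G'-G|\le2\Delta^2$ and $|\bbE G'-G|\le|Z_+-Z_-|\le2\Delta\tau$. Jensen's inequality and the triangle inequality in $\bbR^2$ give
\begin{align*}
\bbE\sqrt{G'^2+V_{n+1}}&\le\sqrt{(\bbE G')^2+V_{n+1}+4\Delta^4}\\
&\le\sqrt{G^2+V_n}+2\Delta\tau+\sqrt{V_{n+1}}-\sqrt{V_n}+\frac{2\Delta^2}{\sqrt{n+1}},
\end{align*}
where we used $V_{n+1}=(n+1)\Delta^4\ge V_n$. Altogether,
\[
U_{n+1}-U_n\le\frac{8\Lambda^2}{\sqrt{n+1}}+4\Lambda\tau_n+2\big(\sqrt{V_{n+1}}-\sqrt{V_n}\big).
\]
We have $U_0=0$ and $V_n\le n\Lambda^4$. By \eqref{eq:jung},
\[
U_n\ge F_n+2|G_n|=(n+1)\big(n\tau_n^2-4\min\{s_+,s_-\}\big)\ge(n+1)(n\tau_n^2-2\Dmin^2).
\]
Summing the increments of $U$ therefore yields
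\begin{equation}\label{eq:boot}
n\tau_n^2\le2\Dmin^2+\frac{18\Lambda^2\sqrt n+4\Lambda\sum_{k<n}\tau_k}{n+1}.
\end{equation}
We use \eqref{eq:boot} twice. First, $\tau_k\le\Lambda$ gives $n\tau_n^2\le16\Lambda^2$ for every $n$. Hence $\sum_{k<n}\tau_k\le9\Lambda\sqrt n$. Inserting this and $\tau_n\ge2\gamma_*$ into \eqref{eq:boot} gives, for $n\ge1$,
\[
4\gamma_*^2n\le2\Dmin^2+54\Lambda^2/\sqrt n,\qquad\text{that is,}\qquad n\le\tfrac12\rmin^2+1944\,\rmin^2/\sqrt n.
\]
If $n>\rmin^2/2$, the last term is at most $2750\,\rmin$. So $n\le\frac12\rmin^2+2750\,\rmin$ in all cases. Adding $M_0$ from Lemma~\ref{lem:loc} completes the proof.
\end{proof}

We have not optimized the lower-order constant, and Theorem~\ref{thm:sharp} is meant as an asymptotic statement.

\subsection{Lower bounds}

The constructions below build on the standard adversaries that use orthogonal vectors \cite[Exercise 8.3]{Mohri} and bisection. The learner may know $\phi$ and the stated bounds on the ratios.

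\begin{theorem}\label{thm:lower}
Fix the parameters below, and let $d$ be sufficiently large in terms of them.
\begin{enumerate}
\item[(a)] For $\bar r_\pm\ge0$, every linear learner has a stream with $r_\pm\le\bar r_\pm$ and $M\ge\lfloor(\bar r_++\bar r_-)^2/8\rfloor$.
\item[(b)] For $4\le r_0\le r_1$, every learner has a stream with $\rmin\le r_0$, $r\le r_1$ and
\[
M\ge\tfrac12r_0^2+\log_2\log_2(2r_1/r_0)-8.
\]
\item[(c)] Let $0\le r_0\le r_1$, $r_1\ge16$ and $\phi\in[\frac12,1)$. For every learner, the worst cases over streams with $\rmin\le r_0$ and $r\le r_1$ satisfy
\[
m(\phi)=\Omega\Big(\frac{r_0^2}{\eps^2}+\frac{\log r_1}{\eps}\Big),\qquad
\bar m(\phi)=\Omega\Big(\frac{r_0^2}{\eps}+\log\frac{r_1}{\eps}\Big).
\]
For linear learners, $r_0^2$ can be replaced by $r_1^2$, even on streams with $\rmin=0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $e_0,e_1,\dots$ be orthonormal. We repeatedly use the fact that a set of labeled points has maximum margin at least $1/\|\nabla f\|$ if $f$ is affine and $yf(x)\ge1$ on the set.

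\emph{(a)} Let $S:=\bar r_++\bar r_-$ and $n:=\lfloor S^2/8\rfloor$, and assume $n\ge1$. In round $i\le n$, let $y_i$ be the opposite of the learner's label at the origin. The region that the learner labels $y_i$ is convex and misses the origin. So for some sign $\zeta_i$ it misses $x_i:=\zeta_i\bar r_{y_i}e_i/\sqrt2$. Presenting $(x_i,y_i)$ forces a mistake. The function
\[
f(x):=\frac{\bar r_--\bar r_+}{S}+\frac{\sqrt8}{S}\sum_{i\le n}y_i\zeta_ie_i^\top x
\]
has $f(x_i)=y_i$ and $\|\nabla f\|\le1$. If a label $y$ has not occurred, append one point with that label and $f(x)=y$. Then $\gamma_*\ge1$ and $D_\pm\le\bar r_\pm$.

\emph{(b)} Let $k:=\lfloor\log_2\max\{1,\log_3(r_1/r_0)\}\rfloor$, $T:=3^{2^k}$ and $n:=\lfloor r_0^2/2\rfloor-4$. Present $(e_0,+1)$ and $(Te_0,-1)$. Then bisect the interval of exponents $[0,2^k]$ for $k$ rounds. That is, present $3^je_0$ for the midpoint $j$, label it against the prediction, and keep the half whose endpoints have different labels.

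After a change of units, the positive points now lie in $[0,\frac12]e_0$ and the negative points lie in $[\frac32,\frac T2]e_0$. Next present $e_0+e_i$ for $i=1,\dots,n$, each with the label $y_i$ opposite to the prediction. The function $f(x):=2-2e_0^\top x+\sum_{i\le n}y_ie_i^\top x$ shows that $\gamma_*\ge(n+4)^{-1/2}\ge\sqrt2/r_0$. Since $D_+\le\sqrt2$, we get $r_+\le r_0$. If $k=0$, then $D_-\le\sqrt2$ as well. If $k\ge1$, then $D_-\le T\le r_1/r_0$. So $r\le r_1$ in both cases. The learner made at least $n+k$ mistakes, where $n\ge r_0^2/2-5$ and $k\ge\log_2\log_2(2r_1/r_0)-3$.

\emph{(c)} It suffices to force each of the two terms separately.

\emph{The logarithmic terms.} Work on a line with $X_+=\{0\}$. Let $2g$ denote the smallest negative-labeled point so far, so that $g$ is the current maximum margin. Start with $g=1+r_1/2$. As long as $g\ge1$, we have $r\le r_1$.

If the learner labels $\phi g$ negative, present $(0,+1)$. Otherwise present $(2\phi g,-1)$, which multiplies $g$ by $\phi$. Either round has margin at most $\phi g$. This gives $m(\phi)\ge\lfloor\log(1+r_1/2)/\log(1/\phi)\rfloor=\Omega(\eps^{-1}\log r_1)$.

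For $\bar m(\phi)$, again present $(0,+1)$ while the learner labels $\phi g$ negative. If this lasts forever, then $\gamma_*=g$ and $\bar m(\phi)=\infty$. Otherwise present $(\phi g+\phi,-1)$. This round has margin at most $\phi$, and it replaces $g$ by $\phi(g+1)/2$. With $g_0:=\phi/(2-\phi)\in[1-2\eps,1]$, the difference $g-g_0$ is multiplied by $\phi/2\ge1/4$. We can therefore repeat this $\lfloor\log_4(r_1/(4\eps))\rfloor=\Omega(\log(r_1/\eps))$ times while keeping $g\ge1$. Then $\gamma_*\ge1$, so all these rounds count.

\emph{The quadratic terms.} Fix $\delta\in(0,1]$, $b>0$ and an integer $n$ with $1\le n\le b^2/\delta^2$. Present $(0,+1)$ and $(-2e_0,-1)$, and set $z_1:=e_0$. In step $i=1,\dots,n$, put $\bar z_i:=z_i/\|z_i\|^2$, and let $y_i$ be the opposite of the learner's label at $be_i-\bar z_i$. Present
\[
x_i:=be_i-\bar z_i+y_i(1-\delta)\bar z_i\quad\text{with label }y_i,\qquad\text{and set }z_{i+1}:=z_i+y_i\delta e_i/b.
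\]
By induction, $1+z_i^\top x$ equals the label at every point presented before step $i$. The margin in step $i$ is at most $(1-\delta)/\|z_i\|$. This is at most $1-\delta$, and also at most $1-\delta$ times the current maximum margin. Moreover,
\[
\gamma_*\ge(1+n\delta^2/b^2)^{-1/2}\ge1/\sqrt2.
\]
Since $\delta\le b$, positive points have norm at most $\sqrt2b$. Negative points have norm at most $b+2$. With $b:=r_0/6$, we get $r_+\le4b\le r_0$ and $r_-\le2\sqrt2(b+2)\le r_1$.

The choice $\delta=\eps$, $n=\lfloor b^2/\eps^2\rfloor$ gives $m(\phi)\ge n$. The choice $\delta=2\eps$, $n=\lfloor b^2/(2\eps)\rfloor$ gives $\gamma_*\ge(1+2\eps)^{-1/2}\ge\phi$. Then $1-\delta\le\phi^2\le\phi\gamma_*$, so $\bar m(\phi)\ge n$. If one of these values of $n$ is zero, the logarithmic term already dominates.

\emph{Linear learners.} Modify step $i$ as follows, with $\xi_i:=-(1-\delta)\bar z_i$. If the learner labels $\xi_i$ negative, present $(0,+1)$ and keep $z_{i+1}:=z_i$. Otherwise, by linearity, it labels $\xi_i+2\zeta be_i$ positive for some sign $\zeta$. In that case present $(2\xi_i+2\zeta be_i,-1)$ and set $z_{i+1}:=z_i-\zeta\delta e_i/b$. The induction, the margin bounds and the bound on $\gamma_*$ are unchanged. Now $\rmin=0$ and $r\le4\sqrt2(b+1)$, so we may take $b:=r_1/12$.
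\end{proof}

\subsection{Comparison of theoretical guarantees}

Table~\ref{tab} collects the Euclidean results. In its last two rows, the upper bounds come from Theorems~\ref{thm:l2}--\ref{thm:sharp} together with \eqref{eq:gamma3}, and the lower bounds come from Theorem~\ref{thm:lower}. For the mistake bound in the last row, note that
\[
\log_2\log_2(2r_1/r_0)\ge\log_2\log_2r_1-\log_2\log_2r_0.
\]
So the upper and lower bounds differ by $O(r_0+\log\log\log r_1)$ for large $r_1$, which is of lower order.

\begin{table}[htb]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{llll}
\toprule
& Mistakes & $m(\phi)$ & $\bar m(\phi)$\\
\midrule
\omm{} \cite{HKNS} & $O(r^2\log r)$ & $O(\eps^{-2}r^2\log r)$ & $O(\eps^{-2}r^2\log r)$\\[3pt]
Argument of \cite{HRZ,HP} & $O(r^2)$ & $O(\eps^{-2}r^2)$ & $O(\eps^{-2}r^2)$\\
\midrule
Optimal linear learner & $(1+o(1))\,(r+\rmin)^2/8$ & $\Theta(\eps^{-2}r^2)$ & $\Theta(\eps^{-1}r^2)$\\[3pt]
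Optimal learner & $(1+o(1))(\frac12\rmin^2+\log_2\log_2r)$ & $\Theta(\eps^{-2}\rmin^2+\eps^{-1}\log r)$ & $\Theta(\eps^{-1}\rmin^2+\log(r/\eps))$\\
\bottomrule
\end{tabular}}
\caption{Dimension-free guarantees of deterministic learners for the $\ell_2$-norm, given upper bounds $\rmin$ and $r$ on the two ratios. The margin columns assume $r\ge16$ and $\eps\le1/2$. The $o(1)$ terms vanish as $r\to\infty$, uniformly over $4\le\rmin\le r$. In the last two rows, the mistake bounds and the margin bounds are attained by different algorithms.}\label{tab}
\end{table}

The regime with at most two mistakes also grows. It is $r<1$ in \cite{HKNS}, and Lemma~\ref{lem:loc} gives $r<2$ for every norm. At $r=2$ the midpoint of $p_+$ and $p_-$ can carry either label, so no learner can then rule out a mistake after the initialization.

\begin{example}
Suppose that the positive class has diameter at most $4\gamma_*$, while the negative class has diameter at most $r\gamma_*$ for a large $r$. The bound \eqref{eq:old} allows on the order of $r^2\log r$ mistakes. By Theorem~\ref{thm:lower}(a), every deterministic linear learner, including \omm{} and the perceptron, can be forced to make $\lfloor r^2/8\rfloor$ mistakes. On all such streams, Algorithm~\ref{alg:cap} with $\rho=1$ has $O(\log r)$ rounds with margin at most $\gamma_*/2$. Algorithm~\ref{alg:loc} makes at most $(1+o(1))\log_2\log_2r$ mistakes, and by Theorem~\ref{thm:lower}(b) this is asymptotically best possible.
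\end{example}

\end{document}
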